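# A Conditionally Tight Tradeoff Between Time and Surplus Expansions in AND/OR Search for the M Best Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

With a consistent heuristic, algorithm m-A\* never expands a node whose evaluation exceeds the cost of the $m^{th}$ best solution, and a priority queue suffices to choose its expansions. We ask how much of this can be retained on the AND/OR search graphs of graphical models. Call an expansion *surplus* if the node's current evaluation exceeds that cost.

For integer costs and any rational $\sigma\in[0,1]$, we give an algorithm that makes at most $N^\sigma$ surplus expansions among its $N$ expansions. It takes time $N^{2-\sigma}+m$, up to factors polynomial in the number of variables, the domain size and the bit length of the costs.

Our main result is that, for every $\sigma<1$, no algorithm that learns the graph through expansions can improve this exponent. The result assumes that satisfiability of subexponential-size nondeterministic branching programs has no exponential speedup. Under that assumption, no tip-selection rule or data structure makes AO\* truly subquadratic in this model. We also show unconditionally that, as $\sigma<1$ or the allowed surplus fraction tends to zero, our algorithm attains the best asymptotic worst-case ratio of expansions available to a deterministic algorithm.

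## 1. Introduction

Users of a graphical model often want several good assignments, because the model omits some of their preferences or rests on uncertain data. Heuristic search suits this task, since it can produce solutions in order while generating only part of the search space. Its cost has two components: the nodes it expands, and the work of deciding which node to expand next.

Flerova, Marinescu, and Dechter (2016) showed that m-A\* inherits the guarantees of A\* on OR search spaces. Their extension to AND/OR spaces, m-AOBF, stores whole partial solution trees. Its worst-case bound is exponential in the number of variables even at small induced width. They left open whether the next partial solution tree can be identified quickly, as the arc-marking mechanism of AOBF is meant to do for one solution. Two other lines of work bear most directly on this question.

- K\* (Aljazzar & Leue, 2011) finds $m$ shortest paths in time nearly linear in $m$ plus the size of the explored graph. Flerova et al. also asked whether it extends to graphical models. Ranked enumeration for AND/OR structures (Huang & Chiang, 2005; Eppstein & Kurz, 2017) has an additive dependence on $m$, but first processes the entire structure.
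- Lam, Kask, Dechter, and Larrosa (2016) showed that AOBF is sensitive to the choice of tip within the best partial solution tree. This freedom is the main obstacle to a lower bound, since an algorithm may use it to avoid the difficult part of a construction.

We show that the answer depends on how strictly the best-first order is kept. Under a hardness assumption for branching programs, an algorithm limited to $O(M^\sigma)$ surplus expansions on graphs with $M$ nodes needs time $M^{2-\sigma-o(1)}$. This holds for every fixed $m$ and $\sigma<1$, even with binary variables and the zero heuristic.

We match the bound with a new algorithm, m-AOBatch, for integer costs and consistent heuristics. When a constant fraction of its expansions may be surplus, its time is linear in $m$ plus the fewest expansions that certify all solutions up to the $m^{th}$ best cost. This gives a counterpart of K\* for graphical models. These time bounds ignore factors polynomial in the number of variables, the domain size and the bit length.

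The lower bound uses the access model of Dechter and Pearl (1985), in which the graph is learned through expansions. It does not apply to schemes that read all cost tables in advance, such as bucket elimination.

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 develops the algorithm. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Background

### 2.1 AND/OR Search Graphs

We consider min-sum models with $n$ variables, each having at most $k$ values. We assume that there are at least $m$ assignments and write $C_i^*$ for the $i^{th}$ smallest cost. A *pseudo tree* is a rooted tree on the variables in which the scope of each function lies on a root-to-leaf path. Let $L$ be its number of leaves.

In an *AND/OR search graph* over a pseudo tree, an OR node for variable $X$ has its own AND child for each value of $X$, joined to it by a weighted arc. Each such AND node has one OR child for each child of $X$ in the pseudo tree, and is *terminal* if there are none. OR nodes may have several parents. All $M$ nodes are reachable from the root.

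A *solution tree* contains the root, one child of each of its OR nodes, and all children of each of its AND nodes. It has $2n$ nodes and represents one assignment. Its cost is the sum of its weights.

The *context* of a variable consists of its ancestors that share a scope with it or with one of its descendants. The *context-minimal* graph has one OR node for each variable and each assignment to its context (Dechter & Mateescu, 2007). Each function is charged on the arcs of the deepest variable in its scope. The induced width $w^*$ along the pseudo tree is the largest context size.

### 2.2 Heuristic Search

The heuristic $h$ is assumed *consistent*. It is zero on terminals, satisfies $h(u)\le w(u,u')+h(u')$ on arcs leaving OR nodes, and at an AND node is at most the sum over the children. Weights and heuristic values are integers in $[0,W]$. The notation $O^*$ hides factors polynomial in $n$, $k$ and $\log W$.

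A *search algorithm* receives the pseudo tree, $m$, $W$ and the root. A node is *open* if it is generated, non-terminal and unexpanded. Expanding it reveals the identities of its children, their heuristic values and the arc weights. On every graph, the algorithm must return $m$ best solutions with their costs. For randomized algorithms, correctness and bounds on expansions must hold for every outcome of the coins, while time is measured in expectation.

Time $t$ is the moment after $t$ expansions. The *truncation* of a solution tree deletes all proper descendants of its unexpanded nodes. We call the result an *explored tree*, and its open nodes its *tips*. It has at most $L$ tips, and it is *complete* if it has none.

The evaluation $f$ of an explored tree is its weight plus the heuristic values of its tips. By consistency, the evaluation of the truncation of a fixed solution never decreases and never exceeds that solution's cost. Hence the following quantities are non-decreasing in $t$:

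- $\lambda_t$, the least evaluation of an incomplete explored tree, or $\infty$ if there is none;
- $v_t(u)$, the least evaluation of a truncated solution subtree rooted at $u$.

**DEFINITION 1** (key, surplus)**.** *The* key *of an open node is the least evaluation of an explored tree containing it. An expansion is* surplus *if the node's key just before the expansion exceeds $C_m^*$.*

Having no surplus is the AND/OR form of the necessary condition for expansion proved for m-A\* (Flerova et al., 2016, Proposition 3).

An algorithm is *best-first* if it always expands a node of key $\lambda_t$ and continues at least until $m$ complete trees cost at most $\lambda_t$. Before that moment $\lambda_t\le C_m^*$, so none of these expansions is surplus. For $m=1$ this covers AO\* and AOBF with any tip-selection rule.

Finally, let $N^*$ be the fewest expansions after which $\lambda_t>C_m^*$, chosen with full knowledge of the graph. On an OR graph it counts the non-goal nodes with $g^*+h\le C_m^*$.

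### 2.3 The Hardness Assumption

An *automaton* here has states $1,\dots,d$ and $d$ layers of transitions. Each transition is a triple (state, bit, state). The automaton accepts a $d$-bit word if some run on that word starts in state 1 and passes through all layers. In the *pair problem* we are given $p$ automata and $p$ words, and must decide whether some automaton accepts some word.

**HYPOTHESIS 1.** *For no $\varepsilon>0$ can the pair problem be solved in expected time $p^{2-\varepsilon}\,\mathrm{poly}(d)$.*

This is a form of the branching-program assumption of Abboud, Hansen, Vassilevska Williams, and Williams (2016). Consider a layered nondeterministic branching program of size $s$ on $\nu$ variables that reads one variable per layer, and split its variables into halves.

An assignment to the first half gives an automaton: in layers reading that half, keep the consistent edges and label them 0. In the last layer keep only edges into the accepting node. An assignment to the second half gives a word, consisting of the bits read, with 0 in the other layers. After padding, a failure of Hypothesis 1 decides satisfiability in time $2^{(1-\varepsilon/2)\nu}\mathrm{poly}(s)$. This is an exponential speedup for all programs of size $2^{o(\nu)}$.

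## 3. A Lower Bound for Finding the *M* Best Solutions

**THEOREM 1** (time versus surplus)**.** *Assume Hypothesis 1, and fix $m\ge1$, $\sigma\in[0,1)$ and $\varepsilon>0$. No search algorithm makes $O(M^\sigma)$ surplus expansions and runs in time $O^*(M^{2-\sigma-\varepsilon})$ on all AND/OR search graphs with $k=2$ and $h\equiv0$.*

We construct a model on which the order of expansions reveals which words are accepted. Throughout this section $h\equiv0$.

### 3.1 The Impact of Bounded Surplus

A *free chain* is a pendant chain of $\lceil\log_2m\rceil$ binary variables in the pseudo tree, all of whose arcs have weight zero.

**PROPOSITION 1.** *Let a graph with $M$ nodes and $k=2$ have a free chain. Suppose an algorithm makes at most $S$ surplus expansions on every graph over the same pseudo tree with at most $4M$ nodes. Then, on the given graph:*

1. *If all keys in a set of expansions exceed the value of $\lambda$ just before the last of them, the set has at most $S+1$ members.*
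2. *The algorithm does not stop while $\lambda_t<C_1^*$.*

*Proof.* Fix the coins and a time $t$ with $\lambda_t<\infty$. Add one fresh OR node per variable, with its AND children. Give weight zero to all arcs leaving fresh or unexpanded OR nodes. Redirect all fresh or unexpanded AND nodes to the fresh OR nodes, and remove unreachable nodes. The new graph has at most $M+3n\le4M$ nodes, and the algorithm behaves identically on it through time $t$.

In the new graph, a best incomplete tree extends to a solution of cost $\lambda_t$. Varying the free chain gives $m$ such solutions. Each of the first $t$ expansions whose key exceeded $\lambda_t$ is therefore surplus there, so there are at most $S$ of them. This proves part 1.

If the algorithm stopped with $\lambda_t<C_1^*$, the costs it reports would be wrong for the new graph. This proves part 2. □

### 3.2 The Hard Model: Definition

Take $p$ automata and an integer $S\ge0$, and put

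$$R=(3d+6+\lceil d\log_2p\rceil)(S+1).$$

Suppose $R\le p$. Let $Q=\lfloor p/R\rfloor$, and take words $b^1,\dots,b^Q$. The cost scales are

$$\Gamma=3dQ+2,\qquad K=2\Gamma+1,\qquad \Lambda=(5d+4)K,\qquad H=\Lambda+K.$$

**Variables.** The root variable is $U\in\{0,1,2\}$. Below it are a free chain and two *sides* $\alpha\in\{1,2\}$. We write $\bar\alpha=3-\alpha$. Each side has its own copies of the following variables:

- $X$, whose value is an automaton, a pair $(j,\mu)$ with $0\le j\le d$ and $\mu\in\{0,1,*\}$, or $\bot$;
- states $G_0,\dots,G_{d+1}\in\{0,\dots,d\}$, where 0 means "waiting";
- modes $D_0,\dots,D_d\in\{\bot,0,1,*\}$;
- selectors $Y_0,\dots,Y_d$, whose values are $\bot$ and the pairs $(q,r)$ with $0\le q\le Q$ and $1\le r\le R$;
- single-valued variables $V_j$ and $Z_j$ for $0\le j\le d$.

In the pseudo tree, a side starts with the *head* $(X,G_0)$ and continues through the *links* $(D_j,G_{j+1})$ for $j=0,\dots,d$. *Leg* $j$ is the chain $Y_j,V_j,Z_j$, attached below link $j$.

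**Functions.** Every entry not listed below has cost $H$.

1. The root costs 0 for $U=0$, and $(3d+4)K$ for $U\in\{1,2\}$.
2. The head function of side $\alpha$, on $(U,X,G_0)$, costs:
   - 0 if $U=0$, $G_0=0$, and $X$ is an automaton or a pair $(j,\mu)$ with $\mu\ne*$;
   - 0 if $U=\alpha$, $G_0=1$, and $X$ is an automaton;
   - $2(d-1)K$ if $U=\alpha$, $G_0=0$, and $X=(j,*)$ for some $j$;
   - 0 if $U=\bar\alpha$, $G_0=0$, and $X=\bot$.
3. The function of link $j$, on $(X,G_j,D_j,G_{j+1})$, costs 0 in each of these cases:
   - $X$ is not an automaton, $G_j=G_{j+1}=0$, and $D_j$ equals $\mu$ if $X=(j,\mu)$ and $\bot$ otherwise;
   - $X$ is an automaton, $j<d$, $G_j=0$ and $D_j=\bot$;
   - $X$ is an automaton, $j=0$, $G_0=G_1=1$ and $D_0=\bot$;
   - $X$ is an automaton, $j\ge1$, and $(G_j,D_j,G_{j+1})$ is a transition in its layer $j$.
4. The selection function on $(D_j,Y_j)$ costs 0 at $(\bot,\bot)$. Its other listed entries are:

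| Leg | $D_j$ | $Y_j$ | Cost |
|---|---|---|---|
| $j\ge1$ | $\mu\in\{0,1\}$ | $(q,r)$, $q\ge1$ | $3q+2\,[\mu\ne b^q_j]$ |
| $j\ge1$ | $*$ | $(q,r)$, $q\ge1$ | $3dq+2$ |
| $j=0$ | $*$ | $(q,r)$, $q\ge1$ | $3dq+1$ |
| $j=0$ | $\mu\in\{0,1\}$ | $(0,r)$ | $0$ |

5. The *toll* on $(Y_j,V_j)$ is 0 for $Y_j=\bot$, $K$ for $q=0$, and $2K$ for $q\ge1$.
6. The function on $(Y_j,Z_j)$ costs 0 for $Y_j=\bot$. It also costs 0 for one value $Y_0=(0,r)$ on one side, called the *exit*. There are $2R$ possible positions for the exit.

Encode each multi-valued variable by a chain of bits, with unused codes costing $H$, and take the context-minimal graph. We call the head, each link and each selector a *block*. Only the last arcs of a block carry weight.

The entry node of link $j$ has context $(X,G_j)$, and that of $Y_j$ has context $D_j$. Both $V_j$ and $Z_j$ have context $Y_j$. Since $d\le p$ and $(Q+1)R\le2p$, for fixed $m$ we obtain

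$$M=O(d^3p),\qquad n=O(d\log p),\qquad 2^{w^*}=O(d^2p),\qquad W=H=\mathrm{poly}(p).\tag{1}$$

Every solution costs at least $H$. Indeed, suppose a solution avoids cost $H$ in functions 1–4. If $U=0$, it has a selector different from $\bot$ on both sides, and only one side has an exit. If $U=\alpha$, it selects a pair with $q\ge1$ on side $\alpha$. In either case function 6 charges $H$. Consequently, every explored tree with evaluation below $H$ is incomplete.

The OR node of $Z_j$ with context $(q,r)$ is called a *probe*. For $q\ge1$, *pool* $(j,q)$ consists of the $R$ probes of leg $j$ and *stage* $q$ on the side containing the exit. A pool is *exhausted* when all its probes have been expanded.

The value $U=0$ serves to make the algorithm expand the links and selectors of one side while leaving its pools nearly untouched. Afterwards, the order in which pools are exhausted will answer the pair problem.

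### 3.3 Properties of the Hard Model

In this subsection we assume only that the algorithm satisfies both conclusions of Proposition 1 on these graphs, and on the variant with no exit. In particular, it does not stop before $\lambda_t\ge H$.

#### 3.3.1 Preparing One Side

Let $s_\alpha$ be the entry node of the head of side $\alpha$ with context $U=0$. Side $\alpha$ is *prepared* if $v_t(s_\alpha)>\Gamma$.

**PROPOSITION 2.** *Let side $\alpha$ be prepared, and let $u$ be the entry node of its link 1 with $X=a$, an automaton, and $G_1=1$. If a truncated subtree rooted at $u$ has evaluation below $H$, that evaluation equals*

$$2dK+\sum_{j=1}^d\big(3q_j+2\,[\mu_j\ne b_j^{q_j}]\big),\tag{2}$$

*where $a$ accepts $\mu_1\cdots\mu_d$ and each leg $j$ has an unexpanded probe of stage $q_j\ge1$.*

*Proof.* Call a non-terminal node *cheap* if some solution subtree rooted at $s_\alpha$ contains it and has weight at most $\Gamma$ outside the part below it. Every cheap node is expanded, since otherwise $v_t(s_\alpha)\le\Gamma$.

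For $j\ge1$, every entry node of link $j$ with $X=a$ and $G_j\ge1$ can be reached with outside weight zero, by waiting through the earlier links. The entry node of $Y_j$ with mode $\mu\in\{0,1\}$ can also be reached with outside weight zero, by choosing $X=(j,\mu)$.

Selection costs other than $H$ are at most $\Gamma$. Hence all nodes of these blocks, and the OR nodes of $V_j$ below them, are cheap whenever they are reached without an arc of weight $H$.

The truncated subtree therefore follows transitions of $a$ through all layers, and pays the selection cost and the toll in every leg. A probe has a single parent, which must be expanded before it. So if a selected probe were expanded, the subtree would contain its arc of weight $H$. □

Let $\alpha$ be the side with the exit. A run is *good* if $\alpha$ is prepared at every time at which $v_t(s_{\bar\alpha})\ge H$.

**PROPOSITION 3.** *If the exit is placed uniformly at random, the run is good with probability at least $1/3$.*

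*Proof.* Fix the coins and run the algorithm on the variant with no exit. While neither side is prepared, $U=0$ gives $\lambda_t\le2\Gamma<K$. So there is a first time $t$ at which some side $\alpha$ is prepared.

Every probe has key at least $K$, because of its toll. By Proposition 1, at most $S+1$ probes are expanded by time $t$.

Now place the exit at an unexpanded position on side $\alpha$. The run is unchanged through time $t$. Before $t$ we have $v(s_{\bar\alpha})\le\Gamma$, and from $t$ on side $\alpha$ is prepared, so the run is good. Such positions form a fraction at least $(R-S-1)/(2R)\ge1/3$. □

Call an expansion *late* if $v(s_{\bar\alpha})\ge H$ just before it, and *early* otherwise.

**PROPOSITION 4.** *At most $3(d+1)(S+1)$ probes in the pools are expanded early.*

*Proof.* Just before an early expansion, a subtree attaining $v(s_{\bar\alpha})$ has no arc of weight $H$. Each of its legs contributes at most $\Gamma+2K<3K$. Thus $i=\lfloor v(s_{\bar\alpha})/K\rfloor$ lies in $\{0,\dots,3d+2\}$.

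A tree containing a pool probe has evaluation at least $2K+v(s_{\bar\alpha})$ if $U=0$, and at least $(3d+4)K$ otherwise. So the probe's key is at least $(i+2)K$. On the other hand, taking $U=0$ and using the exit shows that

$$\lambda\le K+v(s_{\bar\alpha})<(i+2)K.$$

By Proposition 1, each value of $i$ accounts for at most $S+1$ such expansions. □

#### 3.3.2 The Order of Expansions

Choosing $U=\alpha$ and selecting unexpanded probes gives three bounds, valid at all times:

- **(A)** If pool $(0,q)$ is not exhausted, then $\lambda\le\Lambda+3dq+1$.
- **(B)** If some pool of stage $q$ is not exhausted, then $\lambda\le\Lambda+3dq+2$.
- **(C)** If $b^q$ is accepted and none of the pools $(1,q),\dots,(d,q)$ is exhausted, then $\lambda\le\Lambda+3dq$.

For (A) and (B), take $X=(j,*)$ for the leg in question. For (C), take an accepting automaton and its run. By (B), every pool is exhausted before the algorithm stops.

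**PROPOSITION 5.** *In a good run, some automaton accepts $b^q$ if and only if some pool $(j,q)$ with $j\ge1$ is exhausted before pool $(0,q)$.*

*Proof.* Consider a late expansion in pool $(j,q)$, and an explored tree of evaluation below $H$ containing that probe. Lateness excludes $U=0$. The value $U=\bar\alpha$ would force $D_j=\bot$ and put an arc of weight $H$ above the probe. Hence $U=\alpha$, and there are two cases.

- $X=(j,*)$. The evaluation is $\Lambda+3dq+1$ for $j=0$, and $\Lambda+3dq+2$ for $j\ge1$.
- $j\ge1$ and $X$ is an automaton. Side $\alpha$ is prepared, so the evaluation is $(3d+4)K$ plus expression (2), with $q_j=q$.

Suppose $b^q$ is accepted but pool $(0,q)$ is exhausted first. Its late expansions have keys at least $\Lambda+3dq+1$. By (C) and Proposition 1, there are at most $S+1$ of them. With Proposition 4, this accounts for fewer than $R$ probes, a contradiction.

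Conversely, suppose $b^q$ is not accepted but pool $(j,q)$, with $j\ge1$, is exhausted before pool $(0,q)$. For each late expansion in $(j,q)$, let $\rho\le q$ be the least stage with an unexhausted pool just before it. Call $g=q-\rho$ its *lag*.

If $g=0$, all stages in (2) are at least $q$. Either one exceeds $q$, or all equal $q$ and some bit disagrees with $b^q$. So the key is at least $\Lambda+3dq+2$. By (A) and Proposition 1, at most $S+1$ expansions have lag zero.

If $g\ge1$, the key is at least

$$\Lambda+3q+3(d-1)\rho=\Lambda+3dq-3(d-1)g.$$

Group the positive lags into intervals $[(1+1/d)^i,(1+1/d)^{i+1})$. Since $(1+1/d)^d\ge2$, there are at most $1+d\log_2p$ groups.

Let $g$ be the lag of the last expansion in a group, and $g'$ any lag in that group. Then $g'<(1+1/d)g$, so $(d-1)g'\le dg-1$ by integrality. All keys in the group are therefore at least $\Lambda+3d(q-g)+3$. By (B), $\lambda\le\Lambda+3d(q-g)+2$ just before the last expansion. So the group has at most $S+1$ members.

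Including early expansions, pool $(j,q)$ has at most $(3d+5+d\log_2p)(S+1)<R$ expanded probes, again a contradiction. □

### 3.4 Proof of Theorem 1

Suppose such an algorithm exists. We may assume $\varepsilon\le1-\sigma$. Given an instance of the pair problem, choose $S=O((d^3p)^\sigma)$ large enough for Proposition 1. This is possible because the size bound in (1) does not depend on $S$. Then $R=O(d^4p^\sigma\log p)$.

If $R>p$, then $p$ is polynomially bounded in $d$, and exhaustive testing takes time $\mathrm{poly}(d)$. Otherwise, divide the words into $O(R)$ groups of $Q$, repeating words if necessary.

For each group, build the graph with a random exit, simulate the algorithm and record its expansions. The values $v_t$ are monotone and can be computed for any given $t$ in one bottom-up pass. So bisection on $t$ tests whether the run is good in time $O^*(M)$. Repeat until it is good, which takes at most three trials in expectation. Proposition 5 then identifies the accepted words of the group.

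The total expected time is

$$R\cdot p^{2-\sigma-\varepsilon}\,\mathrm{poly}(d,\log p)=p^{2-\varepsilon}\,\mathrm{poly}(d,\log p),$$

which contradicts Hypothesis 1. □

### 3.5 Consequences for Best-First Search

**THEOREM 2.** *Assume Hypothesis 1, and fix $m\ge1$ and $\varepsilon\in(0,1)$. No best-first search algorithm runs in time $O^*(M^{2-\varepsilon})$, or in time $O^*(2^{(2-\varepsilon)w^*})$, on all context-minimal graphs with $k=2$ and $h\equiv0$.*

*Proof.* Since $\lambda_t$ is non-decreasing, a best-first algorithm satisfies both conclusions of Proposition 1 with $S=0$. No modified graph is needed. Apply the reduction of Section 3.4 and the bounds (1). □

For the usual implementation, no hypothesis is required.

**PROPOSITION 6.** *For $m=1$ and every deterministic best-first search algorithm, there are models with $k=2$, $n=O(\log p)$, $2^{w^*}=O(p)$ and $M=O(p)$ on which the values $v_t(u)$ change $\Omega(p^2/\log p)$ times in total.*

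*Proof.* Take $d=1$ and $S=0$. Let every automaton accept only 0 and every word be 1, and choose an exit giving a good run.

Consider the last expansion in pool $(0,q)$. It is late by Proposition 4, so its key, which equals $\lambda$, is at least $\Lambda+3q+1$. By (B), all earlier stages are exhausted. By Proposition 5, pool $(1,q)$ is not. Thus each of the $p$ nodes $u$ in Proposition 2 has value $2K+3q+2$ at this time. This holds for all $Q=\Omega(p/\log p)$ stages. □

AOBF maintains these values explicitly. The bound $O(nk^{w^*})$ quoted for it (Flerova et al., 2016, Theorem 1) therefore does not cover the time spent on cost revision.

## 4. Batched AND/OR Search for Finding the *M* Best Solutions

We return to arbitrary consistent heuristics. To match Theorem 1, we spread the cost of each pass over the explored graph across many expansions.

### 4.1 Operations on the Explored Graph

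After $t\ge1$ expansions the explored graph has size $O^*(t)$. A bottom-up pass computes $v_t$. A top-down pass then computes, for each node, the least evaluation outside its subtree. Together they give every key, and a *witness* tree attaining it, in time $O^*(t)$. Logarithms of $M$ and $m$ are absorbed by $O^*$, since both numbers are at most $2nk^n$.

We also need to restrict attention to explored trees that avoid a node set $F$ and meet a node set $F'$. Treat open and terminal nodes as leaves of cost $h$, and delete $F$. Make three copies of each remaining node, representing subtrees with *no* node of $F'$, with *some* node of $F'$, and with *any* contents.

- A node in $F'$ lacks the *no* copy, and its *some* copy behaves like its *any* copy.
- A leaf outside $F'$ lacks the *some* copy.
- The *some* copy of any other AND node outside $F'$ chooses its first child of type *some*. Earlier children get type *no*, and later children get type *any*.
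- All other copies pass their type to their children.

Each copy now has a list of *rules*, each consisting of a cost and a list of child copies. Derivations from the root's *some* copy correspond bijectively to the required trees and preserve evaluations. Each uses at most $2n$ rules. This *restricted graph* is built in time $O^*(t)$.

**PROPOSITION 7** (ordered stream)**.** *After $O^*(t)$ preprocessing, the trees of a restricted graph can be listed in order of evaluation in time $O^*(1)$ each.*

*Proof.* We use the method of BE+m-BF (Flerova et al., 2016). Compute exact values bottom-up. Search partial derivations best-first with these values as the heuristic, extending the leftmost unfinished copy and breaking ties in favour of more rules.

An unfinished derivation has an extension with the same estimate. So a finished derivation is removed from the queue within $O(n)$ steps, and each step inserts $O(n+k)$ extensions. □

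**PROPOSITION 8** (maximal packing)**.** *Given a node set $F$ and an integer $\theta\le2nW+1$, consider the incomplete explored trees with $f\le\theta$ and no tip in $F$. A maximal family of such trees with pairwise disjoint tip sets can be found in time $O^*(t)$.*

*Proof.* We proceed in passes. Build the restricted graph of trees that have a tip, but no tip in $F$ or in an already chosen tree. Let $c$ be their least evaluation and put $\Delta=\theta-c$. Stop if there is no such tree or if $\Delta<0$.

The *slack* of a rule is its cost, plus the optimal values of its children, minus the optimal value of its parent. Slacks are non-negative, and a tree's evaluation is $c$ plus the sum of its slacks. Keep only rules of slack at most $\Delta/(2n)$. Every tree made of these rules has $f\le\theta$.

Repeatedly choose such a tree and delete all copies of its tips. To find the next tree, maintain which copies still have a derivation: a rule dies when one of its children dies, and a copy dies with its last rule. Each dies once, and following live rules from the root produces a tree in $O(n)$ steps. The pass takes time $O^*(t)$.

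Every tree remaining after the pass uses a rule of slack greater than $\Delta/(2n)$. The next gap is therefore strictly less than $(1-\frac1{2n})\Delta$. Gaps are integers, so there are $O(n\log(nW+2))$ passes. □

### 4.2 m-AOBatch: Definition

The algorithm *tags* all tips of certain trees and expands only tagged nodes. Tags are permanent.

At the start of a round, let $P(\theta)$ be the family given by Proposition 8 when $F$ is the set of tagged nodes. Let $J(\theta)$ consist of the tips of $P(\theta)$ and the tagged open nodes of key at most $\theta$. Every node of $J(\theta)$ has key at most $\theta$, and by maximality,

$$\text{every incomplete explored tree with } f\le\theta \text{ has a tip in } J(\theta).\tag{3}$$

---

**Algorithm 1:** m-AOBatch

**Input:** An implicit AND/OR graph, $m$, a fixed rational $\sigma\in[0,1]$, and $\eta\in(0,1]$

**Output:** The $m$ best solutions, in order

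Repeat the following round, where $t$ is the current number of expansions.

1. Merge the streams opened so far using a heap. Report, cheapest first, the unreported solutions of cost at most $\lambda_t$. Stop at the $m^{th}$ report.
2. Set $B=\max\{1,\lfloor\eta t^\sigma/(2n)\rfloor\}$.
3. By bisection, find $\theta\in\{0,\dots,2nW+1\}$ such that $|J(\theta-1)|<B$, and either $|J(\theta)|\ge B$ or $\theta=2nW+1$.
4. Tag the tips of $P(\theta-1)$ and set $I=J(\theta-1)$. Remove from $J(\theta)$ the tips of every tree of $P(\theta)$ that shares a tip with a tree of $P(\theta-1)$.
5. Add the remaining nodes of $J(\theta)$ to $I$ until $|I|=B$ or none is left. Add the tips of each tree consecutively, tagging all of them when the first is added.
6. While $I\ne\emptyset$:
   - Recompute keys and witnesses. Drop from $I$ the nodes of key above $\theta$.
   - Join two nodes of $I$ if either is a tip of the other's witness. Choose an independent set containing at least a $1/(2L)$ fraction of $I$. Expand its nodes and remove them from $I$.
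7. Open a stream for the complete trees that contain a node expanded in this round.

---

Step 3 does not require $|J(\theta)|$ to be monotone. Since $J(-1)=\emptyset$, bisection can maintain the two endpoint conditions until the endpoints are adjacent.

In step 6, any $s$ nodes span at most $(L-1)s$ edges. Repeatedly choosing a node of minimum degree and deleting its neighbours therefore gives the required independent set.

### 4.3 Properties of m-AOBatch

**THEOREM 3.** *Let $h$ be consistent, and let weights and heuristic values be integers in $[0,W]$. Write $N$ for the number of expansions of m-AOBatch.*

1. *Soundness and completeness: it reports $m$ best solutions in order of cost.*
2. *Surplus: at most $\eta N^\sigma$ expansions are surplus. For $\sigma=0$ it is best-first and has no surplus.*
3. *Expansions: $N\le LN^*+\eta N^\sigma+2nL$.*
4. *Time: it runs in time $O^*(N^{2-\sigma}/\eta+m)$.*

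*Proof.* Expanding an independent set in step 6 leaves each member's witness intact until that member is expanded. Every expansion of a round thus has key at most $\theta$. Call a round *high* if $\theta>C_m^*$, and *low* otherwise.

*High rounds.* There are at most $2n$ of these. Suppose that after $2n$ high rounds some solution has an incomplete truncation with $f\le C_m^*$. Its truncation had both properties at all earlier times.

By (3), in each high round one of its tips belonged to $J(\theta-1)\subseteq I$. That node's key stayed at most $C_m^*$, so it was never dropped and was expanded in that round. This gives $2n$ distinct expanded nodes in the solution tree, which has fewer than $2n$ non-terminal nodes.

Hence $\lambda_t>C_m^*$ after $2n$ high rounds. All solutions of cost at most $C_m^*$ are then complete, and step 1 stops.

*Low rounds.* Here $\theta\le C_m^*\le nW$, so $|J(\theta)|\ge B$ in step 3. Put $x=|J(\theta-1)|$. The trees of $P(\theta)$ have disjoint tips, so step 4 removes at most $Lx$ nodes. After step 5,

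$$|I|\ge\max\{x,\,B-Lx\}\ge B/(L+1).$$

No node is dropped in the first iteration of step 6. The round therefore makes at least $\max\{1,B/(4L^2)\}$ expansions. In particular, the algorithm terminates.

*Part 1.* Each complete tree occurs in exactly one stream, that of the round in which it became complete. Every other solution costs at least $\lambda_t$. Thus each report is a cheapest unreported solution.

*Part 2.* If $B=1$, then $J(\theta-1)$ is empty, and (3) gives $\theta\le\lambda_t$. Also $\lambda_t\le C_m^*$, because step 1 did not stop. So the round is low, and its single expansion is best-first. This settles $\sigma=0$.

In general, each high round has $B\ge2$ and hence $B\le\eta N^\sigma/(2n)$. Surplus occurs only in high rounds, so it totals at most $\eta N^\sigma$.

*Part 3.* Let $E$ be a set of $N^*$ expansions after which $\lambda>C_m^*$. Let $T$ be a tree whose tips are tagged in a low round, so that $f(T)\le C_m^*$.

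Then $E$ contains a tip of $T$. Otherwise, take a solution extending $T$ and truncate it with respect to $E$. The result is incomplete and contained in $T$. By consistency its evaluation is at most $f(T)$, contradicting the choice of $E$.

The tagged tip sets are pairwise disjoint, so low rounds tag at most $LN^*$ nodes. Each high round tags at most $B+L$ nodes. Every expanded node is tagged, and the bound follows.

*Part 4.* A low round starting at time $t$ makes at least $\eta t^\sigma/(16nL^2)$ expansions. So $O^*(2^{i(1-\sigma)}/\eta)$ low rounds start with $t\in[2^i,2^{i+1})$, and there are $O^*(N^{1-\sigma}/\eta)$ rounds in all.

A round uses $O(\log(nW+2))$ packings and $O(L\log(2B))$ iterations of step 6. Apart from its reports, it takes time $O^*(N)$. Each report takes time $O^*(1)$ by Proposition 7. □

Since $N\le M$, this matches Theorem 1 for every rational $\sigma<1$. With $\sigma=1$ and $\eta=1/2$, parts 3 and 4 give time $O^*(N^*+m)$.

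### 4.4 The Impact of the Number of Leaves

The factor $L$ in Theorem 3 cannot be reduced by a deterministic algorithm, however much time it takes.

**PROPOSITION 9.** *For all $m$, $L$ and $\delta>0$, every deterministic search algorithm makes at least $(L-\delta)N^*$ expansions on some graph with $L$ pseudo-tree leaves, $k=2$, $h\equiv0$ and arbitrarily large $N^*$.*

*Proof.* Attach $L$ chains of $\ell$ binary variables to a binary root variable, where $2^\ell\ge m$. Root value 0 has weight 1 and leads to a zero-weight graph with one OR node per variable.

Root value 1 has weight 0 and leads to $L$ unmerged binary search trees, each with $z=2^{\ell+1}-3$ non-terminal nodes. Only arcs below their last-level OR nodes may have positive weight. When such a node is expanded, an adversary gives both arcs weight 2, with one exception. If this expansion finishes its tree while another tree is unfinished, both arcs get weight 0.

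Until all $L$ trees are finished, the answers are compatible both with optimum 0 and with optimum 1. So the algorithm makes at least $Lz$ expansions.

In the final graph $C_m^*=1$, and every path through the last finished tree costs 2. Expanding that tree and at most $3n$ other nodes gives $\lambda\ge2$, and expanding that tree is necessary. Thus $z\le N^*\le z+3n$, and the claim follows as $\ell$ grows. □

On this graph, an algorithm that happens to explore the last tree first is almost $L$ times more efficient. The optimal efficiency stated for m-AOBF (Flerova et al., 2016, Section 5.1) therefore fails for deterministic tip selection when $L\ge2$.

## 5. Related Work

Best-first search of additive AND/OR graphs goes back to Martelli and Montanari (1973), and AOBF is due to Marinescu and Dechter (2009). The published m-AOBF evaluates each stored tree at that tree's own tips, so on graphs it need not be best-first in our sense. Theorem 2 addresses the proposed extension of AOBF's selection mechanism. We know of no earlier time lower bound covering all tip-selection rules and data structures.

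Huang and Chiang (2005), Ghosh, Sharma, Chakrabarti, and Dasgupta (2012), and Eppstein and Kurz (2017) rank the solutions of explicitly available structures. Proposition 7 is a standard result of this kind. Felzenszwalb and McAllester (2007) and Pauls and Klein (2009) search bottom-up, using estimates of outside costs. That access model differs from the top-down expansion studied here.

The closest lower bounds concern dynamic shortest paths. Probst Gutenberg, Vassilevska Williams, and Wein (2020) obtained conditional near-quadratic bounds on total update time in sparse graphs. Our use of successive stages with increasing costs follows that literature. There the reduction dictates the updates. Here the algorithm chooses them and may run ahead, which is why we need the two sides, the exit and the pools.

The modification in Proposition 1 follows Dechter and Pearl (1985). Hypothesis 1 and the splitting argument follow Abboud et al. (2016). The choice of assumption matters, because recent preprints refute the 3SUM and APSP hypotheses (Alman & Vassilevska Williams, 2026) and the Exponential Time Hypothesis (see "A Refutation of #ETH," 2026). We use none of these, and we know of no refutation of Hypothesis 1.

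Our algorithm also borrows several ideas. Charging expansions to disjoint tip sets is the witness-set method of Bruce, Hoffmann, Krizanc, and Raman (2005), and Proposition 9 is an adversary argument of the kind usual in that area. Proposition 8 adapts blocking steps with cost scaling (Gabow & Tarjan, 1989). Searching for a cost threshold under an expansion budget appears in the work of Helmert et al. (2019). The term *surplus* is taken from work on partial expansion (Goldenberg et al., 2014).

## 6. Conclusion

Under Hypothesis 1, we determined how the running-time exponent of $m$-best AND/OR search depends on the surplus allowed. Strict best-first order requires essentially quadratic time, and $M^\sigma$ surplus expansions lower the exponent by exactly $\sigma$. Unconditionally, for integer costs and consistent heuristics, a constant fraction of surplus permits time $O^*(N^*+m)$.

Our hard models have $\Theta(d)$ pseudo-tree leaves, so the tradeoff for a constant number of leaves remains open. We have not optimized the polynomial factors or the memory use of m-AOBatch, nor evaluated it experimentally.
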